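\documentclass[11pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,cite,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\begin{document}
\title{A Short Proof of the Inner Bound for\\ Secret Key Generation Through a Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two users who observe correlated finite-alphabet memoryless sources and agree on a key by communicating through an untrusted relay over rate-limited noiseless links. Kittichokechai, Schaefer, and Caire gave an inner bound on the achievable communication and key rates. We give a short, self-contained proof of this bound. The users exchange samples of the auxiliary sequences with the exponential race of Li and Anantharam, whose analysis takes two elementary integrals. They then know everything that the relay has seen, so the key can be defined by a greedy partition, chosen separately for each transcript. No covering, packing, Markov, or hashing lemma is needed. The codes are deterministic, and the proof gives more than the original statement: the disagreement probability, the unnormalized leakage, and the nonuniformity of the key all decay exponentially. The inner bound for sources with a common component follows, as does achievability for a trusted relay that knows both sources.
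\end{abstract}

\section{Introduction}\label{sec:introduction}
Devices that need a shared secret often have no direct link and must communicate through a server. The server can save bandwidth by combining their messages, but it also reads those messages. Kittichokechai, Schaefer, and Caire \cite{ksc} modeled this situation by two users who observe correlated sources. Each sends one message to a relay and receives one broadcast in return, and the resulting key must be hidden from the relay.

The main result of \cite{ksc} is a single-letter inner bound on the three link rates and the key rate. In its proof, the key is made of parts of the indices of two random codewords. Most of the work goes into showing that these parts have enough entropy, are nearly independent of each other, and are nearly independent of the messages.

In this work, we prove the same bound by choosing the key \emph{after} the communication scheme has been fixed. The relay sees only the pair of messages, and both users learn this pair. The key function may therefore depend on it. For each pair, we distribute the possible values of the users' shared data among $N$ classes, always adding to the class of least probability. The key is the label of the class. If no single value is likely, the classes are balanced, and this one fact gives the key rate, uniformity, and secrecy. That no single value is likely follows from Markov's inequality, for any fixed encoders, once one event of small probability is set aside.

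Key agreement by public discussion originates in \cite{ac,maurer}. Rate-limited versions are treated in \cite{cn,lcv}, and Chou and Bloch \cite{cb} handle reliability first and secrecy second, as we do. Our ingredients have the following sources. The encoder and decoder are the finite-alphabet case of the Wyner--Ziv code of Li and Anantharam \cite{la}, which builds on \cite{le}. Lemma~\ref{lemma:race} is a special case of their Poisson matching lemma, and we prove it in full. The modular sum at the relay is the network coding step of \cite{ksc,se}. Merging small probabilities into nearly equal classes is standard in random number generation \cite{vv}, and the greedy rule is Graham's \cite{graham}. Partitions that depend on the transcript are used in \cite{la2}, with further public discussion, to produce variable-length keys. Our use of Markov's inequality is the change of measure familiar from converses for lossy compression, e.g., \cite{kv}. The contribution here is to combine these ideas so that the secrecy analysis takes a few lines.

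Section~\ref{sec:untrusted} states the results for the untrusted relay and compares the proof with other approaches. Sections~\ref{sec:common} and~\ref{sec:trusted} apply it to sources with a common component and to a trusted relay. The whole proof of the inner bound is in Appendix~\ref{app:inner}. All alphabets are finite, logarithms are to base $2$, $[1:N]=\{1,\dots,N\}$, and $h$ is the binary entropy function.

\section{Key Generation With an Untrusted Relay}\label{sec:untrusted}

\subsection{Problem Formulation}
We use the model of \cite{ksc}. The pairs $(X_i,Y_i)$ are i.i.d.\ with distribution $P_{X,Y}$. User~1 observes $X^n$ and User~2 observes $Y^n$. The relay has no observation of its own.

\begin{definition}
A code of blocklength $n$ is a collection of deterministic maps that produce
\begin{itemize}
\item the messages $W_1=f_1(X^n)\in\mathcal{W}_1$ and $W_2=f_2(Y^n)\in\mathcal{W}_2$,
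\item the broadcast $W_c=f_r(W_1,W_2)\in\mathcal{W}_c$,
\item the keys $K_1=g_1(W_c,X^n)\in\mathcal{K}$ and $K_2=g_2(W_c,Y^n)\in\mathcal{K}$. \hfill$\lozenge$
\end{itemize}
\end{definition}

\begin{definition}\label{def:achievable}
We call $(R_1,R_2,R_c,R_k)\in\mathbb{R}_+^4$ \emph{achievable} if each $\delta>0$ admits codes, one for every large $n$, with
\begin{align*}
\Pr(K_1\neq K_2)&\leq\delta, & \tfrac1n\log|\mathcal{W}_j|&\leq R_j+\delta,\quad j=1,2,c,\\
\tfrac1n H(K_1)&\geq R_k-\delta, & \tfrac1n I(K_1,K_2;W_1,W_2)&\leq\delta.
\end{align*}
The closure of the set of achievable tuples is denoted by $\mathcal{R}$. We call a tuple \emph{strongly achievable} if, for each $\delta$, these codes can be chosen so that
\[
\Pr(K_1\neq K_2),\qquad I(K_1,K_2;W_1,W_2),\qquad \log|\mathcal{K}|-H(K_1)
\]
all tend to zero exponentially in $n$. \hfill$\lozenge$
\end{definition}

\subsection{Results}
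The first theorem contains \cite[Theorem~1]{ksc}.

\begin{theorem}[Inner Bound]\label{theorem:inner}
Let $\mathcal{R}_{in}$ be the convex hull of the tuples $(R_1,R_2,R_c,R_k)\in\mathbb{R}_+^4$ for which some $P_{X,Y}P_{U_1|X}P_{U_2|Y}$ on finite alphabets gives
\begin{align}
R_1&\geq I(X;U_1|Y),\label{eq:R1}\\
R_2&\geq I(Y;U_2|X),\label{eq:R2}\\
R_c&\geq\max\{I(X;U_1|Y),I(Y;U_2|X)\},\label{eq:Rc}\\
R_k&\leq I(X,Y;U_1,U_2)-I(X;U_1|Y)-I(Y;U_2|X).\label{eq:Rk}
\end{align}
Every tuple in $\mathcal{R}_{in}$ is strongly achievable. In particular, $\mathcal{R}_{in}\subseteq\mathcal{R}$.
\end{theorem}

\begin{IEEEproof}
Each user selects an auxiliary sequence and a message by an exponential race. The relay broadcasts the modular sum of the messages. Each user recovers the other's message and, with high probability, the other's sequence. The key is the class of the pair of sequences in a greedy partition that depends on the two messages. The complete argument is in Appendix~\ref{app:inner}.
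\end{IEEEproof}

\begin{remark}
The chain $U_1-X-Y-U_2$ gives $I(X,Y;U_1,U_2)=I(X;U_1)+I(Y;U_2)-I(U_1;U_2)$. It also gives $I(X;U_1|Y)=I(X;U_1)-I(Y;U_1)$ and the symmetric identity for $U_2$. Hence \eqref{eq:Rk} is equivalent to
\begin{equation}\label{eq:Rk2}
R_k\leq I(Y;U_1)+I(X;U_2)-I(U_1;U_2),
\end{equation}
which is the other form given in \cite{ksc}. The statement there also requires $|\mathcal{U}_1|\leq|\mathcal{X}|+1$ and $|\mathcal{U}_2|\leq|\mathcal{Y}|+1$. Theorem~\ref{theorem:inner} allows all finite alphabets, and so includes these.
\end{remark}

The accompanying outer bound \cite[Theorem~2]{ksc} also has a short proof, because the region it describes can be computed explicitly.

\begin{theorem}[Outer Bound]\label{theorem:outer}
Let $\mathcal{R}_{out}$ consist of the tuples in $\mathbb{R}_+^4$ that satisfy \eqref{eq:R1}--\eqref{eq:Rk} for some $P_{X,Y}P_{U_1,U_2|X,Y}$. Then
\[
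\mathcal{R}\subseteq\mathcal{R}_{out}=\{(R_1,R_2,R_c,R_k)\in\mathbb{R}_+^4: R_k\leq H(X,Y)\}.
\]
\end{theorem}

\begin{IEEEproof}
The right side of \eqref{eq:Rk} is at most $H(X,Y)$. Conversely, identify $\mathcal{X}\times\mathcal{Y}$ with a cyclic group, let $U_1$ be uniform on it and independent of $(X,Y)$, and put $U_2=U_1+(X,Y)$. Each $U_j$ is independent of $(X,Y)$, while the pair determines $(X,Y)$. The right sides of \eqref{eq:R1}--\eqref{eq:Rc} are then zero, and that of \eqref{eq:Rk} is $H(X,Y)$. This proves the equality. The inclusion holds because $K_1$ is a function of $(X^n,Y^n)$.
\end{IEEEproof}

\begin{remark}
Thus this outer bound, with no further condition on the auxiliary variables, does not constrain the communication rates. We make no claim about whether $\mathcal{R}_{in}$ is tight.
\end{remark}

\subsection{Example and Discussion}
Take $U_1=X$ and $U_2=Y$. The race in Appendix~\ref{app:inner} then assigns independent uniform messages to the source sequences, which is ordinary random binning. Both users learn $(X^n,Y^n)$, whose typical values have probability about $2^{-nH(X,Y)}$. There are about $2^{n(H(X|Y)+H(Y|X))}$ transcripts. The greedy rule can therefore balance about $2^{nI(X;Y)}$ classes per transcript, which recovers the key rate of \cite{ac,maurer}. The general proof is the same count, with $I(X,Y;U_1,U_2)$ in place of $H(X,Y)$.

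The following table shows what becomes of each step of the proof in \cite[Appendices~A and~E]{ksc}.

\begin{center}
\begin{tabular}{p{0.17\textwidth}p{0.41\textwidth}p{0.32\textwidth}}
\hline
Task & Proof in \cite{ksc} & Appendix~\ref{app:inner}\\
\hline
Agreement & Covering and packing lemmas & Two integrals (Lemma~\ref{lemma:race})\\
Joint statistics & Markov lemma & The samples are exactly i.i.d.\\
Secrecy & Mutual packing lemma; entropy bounds from conditional typical sets & Markov's inequality; greedy partition (Lemma~\ref{lemma:greedy})\\
Key rate & Independence lemma for the partial keys; bounds on codeword probabilities & Same inequality as secrecy\\
\hline
\end{tabular}
\end{center}

We know of no other published proof of this inner bound, but several general methods are relevant. The two-way schemes of \cite{cn,cb} reach the key rate $I(Y;U_1)+I(X;U_2|U_1)$, which equals the right side of \eqref{eq:Rk2}. Their second message is allowed to depend on the first, which the relay model forbids. The likelihood encoder \cite{lcv2} and the output statistics of random binning \cite{yag} compare the true distribution with an ideal one in total variation. They yield randomized encoders, which would still have to be made deterministic.

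The shortest alternative we see is to follow Lemma~\ref{lemma:race} by privacy amplification with universal hashing \cite{bbcm}. That route still needs a bound such as \eqref{eq:atom} below. It then needs a hash family, a collision estimate, a passage from that estimate to Shannon entropy, and the selection of a seed. Lemma~\ref{lemma:greedy} replaces these steps with a deterministic rule. The saving relies on the users knowing the adversary's entire view, so the argument does not cover a relay with private side information.

\section{Sources With a Common Component}\label{sec:common}
Suppose now that the users observe $(X^n,Z^n)$ and $(Y^n,Z^n)$, where the triples $(X_i,Y_i,Z_i)$ are i.i.d. In \cite[Theorem~3]{ksc}, this case is treated with a third partial key and a further leakage analysis. It can instead be obtained by substitution.

\begin{theorem}[Inner Bound]\label{theorem:common}
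Consider the tuples in $\mathbb{R}_+^4$ for which some $P_{X,Y,Z}P_{U_1|X,Z}P_{U_2|Y,Z}$ on finite alphabets gives
\begin{align*}
R_1&\geq I(X;U_1|Y,Z),\qquad R_2\geq I(Y;U_2|X,Z),\\
R_c&\geq\max\{I(X;U_1|Y,Z),I(Y;U_2|X,Z)\},\\
R_k&\leq I(Y,Z;U_1)+I(X,Z;U_2)-I(U_1;U_2)+H(Z|U_1,U_2).
\end{align*}
Every tuple in their convex hull is strongly achievable.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{theorem:inner} to the sources $(X,Z)$ and $(Y,Z)$. By \eqref{eq:Rk2}, the auxiliary variables $U_1,U_2$ give the stated bounds without the term $H(Z|U_1,U_2)$. Now replace them by $(U_1,Z)$ and $(U_2,Z)$. The two conditional mutual informations are unchanged, since both are conditioned on $Z$. The first term of \eqref{eq:Rk} increases by $I(X,Y,Z;Z|U_1,U_2)=H(Z|U_1,U_2)$.
\end{IEEEproof}

\section{Trusted Relay With a Public Broadcast}\label{sec:trusted}
Finally, suppose that the relay is trusted and knows both sources, so that $W_c=f_r(X^n,Y^n)$. An eavesdropper sees only $W_c$. In Definition~\ref{def:achievable}, the rates $R_1,R_2$ are dropped and the leakage becomes $I(K_1,K_2;W_c)$. The users again know the adversary's view, and we obtain the achievability part of \cite[Theorem~4]{ksc}. The matching converse is in \cite{ksc} and is not reproved here.

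\begin{theorem}\label{theorem:trusted}
For a trusted relay that knows $(X^n,Y^n)$, a pair $(R_c,R_k)\in\mathbb{R}_+^2$ is strongly achievable if some $P_{X,Y}P_{V|X,Y}$ on finite alphabets gives
\[
R_c\geq\max\{I(X;V|Y),I(Y;V|X)\},\qquad R_k\leq\min\{I(X;V),I(Y;V)\}.
\]
\end{theorem}

\begin{IEEEproof}
The relay runs a single race, both users decode its outcome, and the greedy partition gives the key. See Appendix~\ref{app:trusted}.
\end{IEEEproof}

\appendices

\section{Proof of Theorem \ref{theorem:inner}}\label{app:inner}
Besides basic properties of entropy and the inequalities of Markov and Fano, we use only Hoeffding's inequality \cite{hoeffding}: a sum $S$ of $n$ i.i.d.\ variables with values in an interval of length $b>0$ satisfies $\Pr(|S-\mathbb{E}S|\geq n\epsilon)\leq 2e^{-2n\epsilon^2/b^2}$. For achievability in the sense of \cite{ksc}, the weak law of large numbers would do in its place.

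We first prove two lemmas, one for communication and one for the key. Given an array $T$ of positive numbers indexed by $\mathcal{U}\times[1:M]$ and distributions $p,q$ on $\mathcal{U}$, define
\[
\enc_T(p)=\argmax_{(u,w)}\frac{p(u)}{T(u,w)},\qquad
\dec_T(q,w)=\argmax_{u}\frac{q(u)}{T(u,w)},
\]
with ties broken in a fixed order.

\begin{lemma}[Exponential Race \cite{la}]\label{lemma:race}
Let the entries of $T$ be i.i.d.\ exponential with mean $1$, and suppose that $q(u)>0$ whenever $p(u)>0$. Put $(U,W)=\enc_T(p)$ and $\hat U=\dec_T(q,W)$. Then $U\sim p$, and whenever $p(u)>0$,
\[
\Pr(\hat U\neq U\mid U=u)\leq\frac{p(u)}{Mq(u)}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $(u,w)$ with $p(u)>0$ and put $\rho=p(u)/q(u)$. Condition on the value $t$ of $T(u,w)/p(u)$, whose density is $p(u)e^{-p(u)t}$. Up to a null event, $(U,W)=(u,w)$ means that $T(v,w')>tp(v)$ for all $(v,w')\neq(u,w)$. These thresholds sum to $t(M-p(u))$, so
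\[
\Pr(U=u,W=w)=\int_0^\infty p(u)e^{-Mt}\,dt=\frac{p(u)}{M}.
\]
We also have $\hat U=u$ if, in addition, $T(v,w)>t\rho q(v)$ for all $v\neq u$. This raises the sum of the thresholds by at most $t\rho$, so
\[
\Pr(\hat U=U=u,W=w)\geq\int_0^\infty p(u)e^{-(M+\rho)t}\,dt=\frac{p(u)}{M+\rho}.
\]
Summing over $w$ gives $U\sim p$ and $\Pr(\hat U\neq U\mid U=u)\leq\rho/(M+\rho)\leq\rho/M$.
\end{IEEEproof}

\begin{lemma}[Greedy Partition]\label{lemma:greedy}
Let $C$ and $W$ take values in finite sets $\mathcal{C}$ and $\mathcal{W}$, and let $G$ be an event with $\Pr(C=c,\,G)\leq\theta$ for all $c$. For every positive integer $N$ there is a map $\kappa:\mathcal{C}\times\mathcal{W}\to[1:N]$ such that every $[1:N]$-valued random variable $K$ that equals $\kappa(C,W)$ on $G$ satisfies
\[
H(K|W)\geq\big(\Pr(G)-|\mathcal{W}|N\theta\big)\log N.
\]
\end{lemma}

\begin{IEEEproof}
Fix $w$ and give each $c$ the weight $\Pr(C=c,W=w,\,G)\leq\theta$. Start with $N$ empty classes and place the elements $c$ one at a time in a class of least total weight. Let $\kappa(c,w)$ be the class that receives $c$. Each step preserves the property that any two class weights differ by at most $\theta$. So if $m_w$ is the least class weight at the end, then
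\[
Nm_w\geq\Pr(W=w,\,G)-N\theta.
\]
Moreover, $\Pr(K=k,W=w)\geq m_w$ for every $k$. When $\Pr(W=w)>0$, the law of $K$ given $W=w$ is therefore a mixture in which the uniform law has weight $Nm_w/\Pr(W=w)$. Concavity of entropy gives $H(K|W)\geq\sum_w Nm_w\log N$, and the claim follows.
\end{IEEEproof}

Now fix $P_{U_1|X}P_{U_2|Y}$, a tuple satisfying \eqref{eq:R1}--\eqref{eq:Rk}, and $\delta>0$. Constant maps suffice if $R_k=0$, so assume $R_k>0$ and take $0<\epsilon<\min\{R_k,\delta\}/6$. Put
\begin{gather*}
r_1=I(X;U_1|Y),\qquad r_2=I(Y;U_2|X),\qquad J=I(X,Y;U_1,U_2),\\
M_j=\lceil2^{n(r_j+2\epsilon)}\rceil,\qquad N=\lceil2^{n(R_k-6\epsilon)}\rceil,\qquad\theta=2^{-n(J-\epsilon)}.
\end{gather*}
Condition \eqref{eq:Rk} says that $r_1+r_2+R_k\leq J$, so
\begin{equation}\label{eq:count}
M_1M_2N\theta\leq8\cdot2^{-n\epsilon}.
\end{equation}
Below, $P$ always denotes the $n$-fold product of $P_{X,Y}P_{U_1|X}P_{U_2|Y}$, or one of its marginal or conditional distributions. Conditional distributions given values of probability zero are chosen arbitrarily.

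\textit{Codebook generation}: For $j=1,2$, draw an array $T_j$ indexed by $\mathcal{U}_j^n\times[1:M_j]$. All entries are i.i.d.\ exponential with mean $1$ and independent of the sources.

\textit{Encoding}: The users compute
\[
(U_1^n,W_1)=\enc_{T_1}\big(P_{U_1^n|X^n}(\cdot|X^n)\big),\qquad
(U_2^n,W_2)=\enc_{T_2}\big(P_{U_2^n|Y^n}(\cdot|Y^n)\big),
\]
and send $W_1$ and $W_2$. Write $C=(U_1^n,U_2^n)$ and $W=(W_1,W_2)$.

\textit{Relay mapping}: The broadcast is $W_c=(W_1+W_2)\bmod\max\{M_1,M_2\}$. By \eqref{eq:R1}--\eqref{eq:Rc}, the three link constraints hold for large $n$.

\textit{Decoding}: Each user subtracts its own message from $W_c$ and so learns $W$ exactly. Users~2 and~1, respectively, compute
\[
\hat U_1^n=\dec_{T_1}\big(P_{U_1^n|Y^n}(\cdot|Y^n),W_1\big),\qquad
\hat U_2^n=\dec_{T_2}\big(P_{U_2^n|X^n}(\cdot|X^n),W_2\big).
\]

\textit{Analysis of error}: Apply Lemma~\ref{lemma:race} to each array, conditionally on a source pair $(x^n,y^n)$ of positive probability. Its support condition holds because $P(u_1^n|y^n)\geq P(x^n|y^n)P(u_1^n|x^n)$, and symmetrically for $u_2^n$. The arrays are independent, so $(X^n,Y^n,U_1^n,U_2^n)$ has exactly the distribution $P$. Define
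\[
L_1=\frac{P(U_1^n|X^n)}{P(U_1^n|Y^n)},\qquad
L_2=\frac{P(U_2^n|Y^n)}{P(U_2^n|X^n)},\qquad
L(c)=\frac{P(X^n,Y^n|c)}{P(X^n,Y^n)}
\]
for $c\in\mathcal{U}_1^n\times\mathcal{U}_2^n$. Each of $\log L_1$, $\log L_2$, and $\log L(C)$ is a sum of $n$ bounded i.i.d.\ terms. The terms have means $H(U_1|Y)-H(U_1|X)=r_1$, $H(U_2|X)-H(U_2|Y)=r_2$, and $J$, respectively. Let
\[
G=\{\hat U_1^n=U_1^n,\ \hat U_2^n=U_2^n,\ L(C)\geq1/\theta\}.
\]
Lemma~\ref{lemma:race} gives $\Pr(\hat U_j^n\neq U_j^n\mid X^n,Y^n,U_j^n)\leq L_j/M_j$. Hence
\[
\Pr(G^c)\leq\gamma_n:=\sum_{j=1}^2\Big[\Pr\big(L_j>2^{n(r_j+\epsilon)}\big)+2^{-n\epsilon}\Big]+\Pr\big(L(C)<2^{n(J-\epsilon)}\big),
\]
and $\gamma_n\to0$ exponentially by Hoeffding's inequality.

Fix a realization of $(T_1,T_2)$ for which the conditional probability of $G^c$ is at most $\gamma_n$. From here on, all maps are deterministic, and probabilities are taken over $(X^n,Y^n)$ alone, whose distribution is unchanged.

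\textit{Key generation}: For each fixed $c$, the variable $L(c)$ depends only on the sources, and $\mathbb{E}L(c)\leq\sum_{x^n,y^n}P(x^n,y^n|c)=1$. By Markov's inequality,
\begin{equation}\label{eq:atom}
\Pr(C=c,\,G)\leq\Pr\big(L(c)\geq1/\theta\big)\leq\theta.
\end{equation}
Take $\kappa$ from Lemma~\ref{lemma:greedy}, let $\mathcal{K}=[1:N]$, and let the users output
\[
K_1=\kappa\big((U_1^n,\hat U_2^n),W\big),\qquad K_2=\kappa\big((\hat U_1^n,U_2^n),W\big).
\]
On $G$, both keys equal $\kappa(C,W)$. Thus $\Pr(K_1\neq K_2)\leq\gamma_n$.

\textit{Analysis of key rate and leakage}: Put $\Delta_n=\gamma_n+8\cdot2^{-n\epsilon}$. By Lemma~\ref{lemma:greedy} and \eqref{eq:count},
\begin{equation}\label{eq:main}
\log N\geq H(K_1)\geq H(K_1|W)\geq(1-\Delta_n)\log N.
\end{equation}
So $\frac1nH(K_1)\geq R_k-\delta$ for large $n$, and both $\log N-H(K_1)$ and $I(K_1;W)$ are at most $\Delta_n\log N$. Once $\gamma_n\leq1/2$, Fano's inequality gives
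\[
I(K_1,K_2;W)\leq I(K_1;W)+H(K_2|K_1)\leq(\Delta_n+\gamma_n)\log N+h(\gamma_n).
\]
Since $\log N=O(n)$, these bounds decay exponentially. The tuple is therefore strongly achievable.

\textit{Time sharing}: For a finite convex combination of such tuples with weights $\lambda_i>0$, run their codes on disjoint blocks of lengths $\lfloor\lambda_in\rfloor$, each with tolerance $\delta/2$. The blocks are independent. Hence the logarithms of the alphabet sizes, the key entropies, and the leakages add, and the disagreement probability is at most the sum over the blocks. So every tuple in $\mathcal{R}_{in}$ is strongly achievable. \hfill$\blacksquare$

\section{Proof of Theorem \ref{theorem:trusted}}\label{app:trusted}
Put $r=\max\{I(X;V|Y),I(Y;V|X)\}$ and $J=I(X,Y;V)$. By the chain rule,
\[
J-r=\min\{I(X;V),I(Y;V)\}\geq R_k.
\]
We may assume $R_k>0$. Choose $\epsilon$, $N$, and $\theta$ as in Appendix~\ref{app:inner}, and let $M=\lceil2^{n(r+2\epsilon)}\rceil$, so that $MN\theta\leq4\cdot2^{-3n\epsilon}$. Let $P$ now denote the $n$-fold product of $P_{X,Y}P_{V|X,Y}$.

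Draw one exponential array $T$ indexed by $\mathcal{V}^n\times[1:M]$. The relay computes
\[
(V^n,W_c)=\enc_T\big(P_{V^n|X^n,Y^n}(\cdot|X^n,Y^n)\big)
\]
and broadcasts $W_c$. The users compute
\[
\hat V_1^n=\dec_T\big(P_{V^n|X^n}(\cdot|X^n),W_c\big),\qquad
\hat V_2^n=\dec_T\big(P_{V^n|Y^n}(\cdot|Y^n),W_c\big).
\]
By Lemma~\ref{lemma:race}, $(X^n,Y^n,V^n)\sim P$, and given this triple, User~$j$ errs with probability at most $L_j/M$, where
\[
L_1=\frac{P(V^n|X^n,Y^n)}{P(V^n|X^n)},\qquad L_2=\frac{P(V^n|X^n,Y^n)}{P(V^n|Y^n)}.
\]
The logarithms of these ratios are sums of bounded i.i.d.\ terms with means $I(Y;V|X)\leq r$ and $I(X;V|Y)\leq r$.

Set $C=V^n$ and $W=W_c$, define $L(c)$ as before for $c\in\mathcal{V}^n$, and let $G=\{\hat V_1^n=\hat V_2^n=V^n,\ L(C)\geq1/\theta\}$. As in Appendix~\ref{app:inner}, we can fix $T$ so that $\Pr(G^c)$ is exponentially small, and \eqref{eq:atom} holds. Take $\kappa$ from Lemma~\ref{lemma:greedy} and put $K_j=\kappa(\hat V_j^n,W_c)$. The keys agree on $G$, and \eqref{eq:main} holds with $\Delta_n=\Pr(G^c)+MN\theta$. The bounds on key rate, uniformity, and leakage follow from \eqref{eq:main} as before. \hfill$\blacksquare$

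\end{document}
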